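# On the Convergence of SVAG to the Itô SDE: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Malladi and Arora (2021) showed that their algorithm SVAG is an order-1 weak approximation of the Itô SDE commonly used to model SGD. Their proof, like the classical ones, relies on differentiating the solution of an SDE four times in its initial condition. This note gives: (a) A short proof that never differentiates the SDE. It uses one lemma on symmetric steps and an auxiliary chain of coin flips. (b) Examples showing that two bounds left implicit in the original statement cannot be omitted. (c) A refinement that needs only three derivatives, so that nothing is added to the original condition on the expected loss.

## 1 Introduction

Stochastic Gradient Descent (SGD) with a finite learning rate is often studied through a Stochastic Differential Equation (SDE). To test this model, Li, Malladi and Arora (2021), henceforth LMA, introduced *Stochastic Variance Amplified Gradient* (SVAG). Their main result (Theorem 4.3 there) says that SVAG with parameter $l$ matches the SDE on smooth test functions up to an error $O(1/l)$.

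The known proof has many parts. It estimates four moments of the SDE increment, using an Itô–Taylor expansion, and four moments of the SVAG increment. It bounds the moments of the iterates and then interpolates between the two processes. The hardest ingredient is imported from Li, Tai and E (2019, Proposition 25): $\mathbb E g(X_t)$ has four polynomially bounded derivatives in the starting point.

This note makes the following contributions.

1. A complete proof from four short lemmas (Section 4). From stochastic calculus it takes only Itô's formula and the basic existence theorem with its moment bound.
2. A check of the hypotheses (Section 5). Read literally, the printed statement is false. It needs a moment bound on the gradients and a growth bound on the derivatives of the noise coefficient. LMA's proof uses both.
3. A further argument that saves one derivative (Appendix A). It covers LMA's condition on the expected loss exactly as printed, a case that fourfold differentiation does not reach. Section 4 does not depend on it.

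## 2 Preliminaries and Overview

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Let $\mathcal L_\gamma$ be a random loss on $\mathbb R^d$, let $\mathcal L=\mathbb E\mathcal L_\gamma$, and let $\Sigma(x)$ be the covariance of $\nabla\mathcal L_\gamma(x)$. For a fixed learning rate $\eta$, the SDE is
$$dX_t=-\nabla\mathcal L(X_t)\,dt+(\eta\Sigma(X_t))^{1/2}dW_t,\qquad X_0=x_0. \tag{1}$$
For $l\in\mathbb N^+$ and independent copies $\gamma_{k,1},\gamma_{k,2}$ of $\gamma$, SVAG is
$$x_{k+1}=x_k-\frac\eta l\Big(\frac{1+\sqrt{2l-1}}2\nabla\mathcal L_{\gamma_{k,1}}(x_k)+\frac{1-\sqrt{2l-1}}2\nabla\mathcal L_{\gamma_{k,2}}(x_k)\Big). \tag{2}$$

**Test functions.** $G^r$ is the class of $C^r$ functions whose derivatives of orders $0,\dots,r$ grow at most polynomially. A quantity depending on $x$ is $O(\varepsilon)$ if its norm is at most $C\varepsilon(1+|x|)^C$, with $C$ independent of $l$ and of the step number.

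**Normalization.** Fix a horizon $T$. Replacing $\mathcal L_\gamma$, $X_t$, $T$ by $\eta\mathcal L_\gamma$, $X_{\eta t}$, $T/\eta$ reduces everything to $\eta=1$. All proofs assume this, consider only steps with $kh\le T$, and use the notation
$$h=1/l,\qquad b=-\nabla\mathcal L,\qquad\sigma=\Sigma^{1/2},\qquad Af=b\cdot\nabla f+\tfrac12\operatorname{Tr}(\Sigma\nabla^2f).$$

**Facts about SDEs.** If $b$ and $\sigma$ are Lipschitz, then (1) has a unique strong solution. It is Markov, and $\sup_{t\le T}\|X_t\|_p\le C_p(1+|x_0|)$ for every $p$ (Kloeden and Platen, 1992, Chapter 4). Itô's formula then gives
$$\mathbb Ef(X_t)=f(x_0)+\int_0^t\mathbb E\,Af(X_s)\,ds\qquad(f\in G^2). \tag{3}$$

**The plan.** The telescoping argument for weak convergence needs a process that depends smoothly on its starting point. SVAG does not qualify, because the sampled gradients are only Lipschitz. The SDE qualifies, but proving so is the main cost of the known proof. We therefore compare both with a third process, the *coin-flip chain*
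$$Y_{k+1}=Y_k+h\,b(Y_k)+\sqrt h\,\sigma(Y_k)z_k,\qquad z_k\text{ i.i.d. uniform on }\{\pm1\}^d. \tag{4}$$
Its expectations are finite sums, so the ordinary chain rule applies. Moreover, SVAG, this chain and all its derivatives move by steps with a sign symmetry. One lemma handles them all.

## 3 Related Work

**Weak approximation of SDEs.** The standard argument is due to Milstein (1986) and Talay; see Talay and Tubaro (1990). Li, Tai and E (2019) adapted it to SGD, and LMA and Malladi et al. (2022) follow them. Short versions exist, such as Briani, Caramellino and Terenzi (2018, Theorem 3.1), but that one assumes the regularity of the Kolmogorov equation. Perko (2025) develops the required differentiability theory.

**Discrete semigroups.** The closest earlier argument is that of Feng, Li and Liu (2017), who telescope against the semigroup of SGD itself. They need uniformly smooth sampled losses and noise of size $h$ per step. Neither holds here. Regularity of a scheme's semigroup is also used by Bally and Rey (2016).

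**Borrowed ideas.** The telescoping sum goes back to Lindeberg and Trotter. The chain (4) is the simplified Euler scheme of Kloeden and Platen (1992, Section 14.1). Lemma 4.5 follows from an inequality of Araki and Yamagami (1981); we prove it by the eigenbasis computation of Stroock and Varadhan (1979, Section 5.2). The induction in Lemma 4.7 is the discrete form of the classical estimate for derivatives of stochastic flows. Appendix A adapts Friedrichs' commutator estimate and Bernstein's device of squaring a derivative. What Section 4 adds is the arrangement: the chain as an intermediary, and a single symmetry in place of the moment computations.

**Counterexamples.** Hairer, Hutzenthaler and Jentzen (2015) showed that smooth coefficients alone guarantee no polynomial rate for the Euler scheme. Their coefficients are not globally Lipschitz, whereas those in Proposition 5.1 are.

## 4 SVAG Approximates the SDE

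### 4.1 Statement

**Theorem 4.1** (LMA, Theorem 4.3, with its implicit bounds written out). *Assume:*

1. *$\mathcal L$ is smooth, in the sense that $\nabla\mathcal L\in G^4$.*
2. *$|\nabla\mathcal L_\gamma(x)-\nabla\mathcal L_\gamma(y)|\le L_\gamma|x-y|$ for all $x,y$, where $L_\gamma$ and $|\nabla\mathcal L_\gamma(0)|$ have finite moments of every order.*
3. *$\Sigma^{1/2}$ is smooth, in the sense that $\Sigma^{1/2}\in G^4$.*

*Then for all $\eta,T>0$, $x_0\in\mathbb R^d$ and $g\in G^4$ there is a constant $C$, independent of $l$, such that*
$$\max_{0\le k\le\lfloor lT/\eta\rfloor}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta/l})\big|\le C/l.$$

**Theorem 4.2.** *Theorem 4.1 remains true with $G^3$ in place of $G^4$ throughout. In particular, $\mathcal L\in G^4$ suffices.*

**Remark 4.3.** LMA print "$\mathcal L$ is $C^\infty$ and in $G^4$" and "$\Sigma^{1/2}$ is $C^\infty$" as their smoothness conditions, and they omit the moments of $\nabla\mathcal L_\gamma(0)$. However, their Lemma D.3 assumes those moments, their Lemma D.2 assumes $\sigma\in G^3$, and differentiating the SDE four times calls for $b,\sigma\in G^4$. Malladi et al. (2022) state these assumptions explicitly. So Theorem 4.1 covers what the known proof establishes. Theorem 4.2 adds to the printed statement only the two kinds of bound that Section 5 shows cannot be dropped.

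The lemmas below assume condition 2 and $b,\sigma,g\in G^r$. Here $r=4$, and in Appendix A $r=3$.

### 4.2 Symmetric Steps

Call $y'=y+h\alpha+\sqrt h\,\beta$ a *symmetric step* if $(y,\alpha,\beta)$ and $(y,\alpha,-\beta)$ have the same law. The steps of (4) are symmetric. So are those of SVAG: rewrite (2) with
$$\alpha=-\tfrac12\big(\nabla\mathcal L_{\gamma_{k,1}}+\nabla\mathcal L_{\gamma_{k,2}}\big)(x_k),\qquad\beta=\tfrac{\sqrt{2-h}}2\big(\nabla\mathcal L_{\gamma_{k,2}}-\nabla\mathcal L_{\gamma_{k,1}}\big)(x_k), \tag{5}$$
and exchange the two samples.

**Lemma 4.4.**

*(a) Consider a symmetric step from a point $x$, with $\|\alpha\|_p+\|\beta\|_p=O(1)$ for every $p$. For $f\in G^4$,*
$$\mathbb Ef(y')=f(x)+h\,\mathbb E\big[\alpha\cdot\nabla f(x)+\tfrac12\beta^\top\nabla^2f(x)\beta\big]+O(h^2).$$

*(b) Let $p$ be even, and let $(y_k)$ move by symmetric steps with $\|\alpha_k\|_p+\|\beta_k\|_p\le K\|y_k\|_p+R$. Then $\|y_k\|_p\le C(\|y_0\|_p+R)$, where $C$ depends only on $p,K,T,d$.*

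*Proof.* Put $\phi(s)=f(y+s^2\alpha+s\beta)$. By symmetry,
$$\mathbb Ef(y')=\mathbb E\,\tfrac12\big(\phi(\sqrt h)+\phi(-\sqrt h)\big),$$
and odd powers of $\sqrt h$ cancel in this average.

(a) By Taylor's theorem, the average differs from $\phi(0)+\frac h2\phi''(0)$ by at most $h^2\sup_{|s|\le1}|\phi^{(4)}(s)|$. The supremum is bounded by a polynomial in $|x|,|\alpha|,|\beta|$.

(b) For $f=|\cdot|^p$ the average is a polynomial in $h\le1$ with constant term $|y|^p$. Its coefficients are homogeneous polynomials of degree $p$ in $(y,\alpha,\beta)$. It is therefore at most $|y|^p+Ch(|y|^p+|\alpha|^p+|\beta|^p)$. So $\mathbb E|y_k|^p+R^p$ grows by a factor of at most $1+Ch$ per step. ∎

By condition 2 and independence, the SVAG step (5) satisfies $\|\alpha\|_p+\|\beta\|_p\le C_p(1+\|x_k\|_p)$. Hence every moment of $x_k$ is bounded uniformly in $k$ and $l$.

### 4.3 Proof of Theorem 4.1

**Lemma 4.5.** *$b$ and $\sigma$ are Lipschitz.*

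*Proof.* For $b$, average condition 2. For $\sigma$, let $K=\|L_\gamma\|_2$ and $\zeta=\nabla\mathcal L_\gamma-\nabla\mathcal L$, so that $\|\zeta(x)-\zeta(y)\|_2\le K|x-y|$.

Fix $x$ and choose an orthonormal basis in which $\sigma(x)=\operatorname{diag}(\lambda_i)$. Then $\|\zeta_i(x)\|_2=\lambda_i$. Let a prime denote the derivative at $x$ in a unit direction. Differentiating $\sigma^2=\Sigma$, and applying Cauchy–Schwarz to the difference quotients of $\Sigma_{ij}=\mathbb E\zeta_i\zeta_j$, gives
$$(\lambda_i+\lambda_j)|\sigma'_{ij}|=|\Sigma'_{ij}|\le K(\lambda_i+\lambda_j).$$
So $|\sigma'_{ij}|\le K$ unless $\lambda_i=\lambda_j=0$. In that case $\sigma'_{ij}=0$ by polarization, because $v^\top\sigma v\ge0$ attains its minimum at $x$ for each $v\in\ker\sigma(x)$. ∎

Let $Q$ be the transition operator of (4). Let $(Z_k)$ be *either* $(x_k)$ *or* $(X_{kh})$, with transition operator $P$. In both cases $Z_k$ has uniformly bounded moments.

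**Lemma 4.6.** *For $f\in G^4$, both $Pf$ and $Qf$ equal $f+hAf+O(h^2)$. The error depends on $f$ only through its $G^4$ bounds.*

*Proof.* For the two chains use Lemma 4.4(a). Both have $\mathbb E\alpha=b$, while $\mathbb E\beta\beta^\top$ is $\Sigma$ for (4) and $(1-h/2)\Sigma$ for (5). For the SDE, apply (3) to $f$ and then to $Af\in G^2$. The error is $\int_0^h\!\int_0^t\mathbb EA^2f(X_s)\,ds\,dt=O(h^2)$. ∎

**Lemma 4.7.** *The functions $u_k=Q^kg$ lie in $G^r$, uniformly in $k$ and $l$.*

*Proof.* Start (4) at $x$. Then $u_k(x)=\mathbb Eg(Y_k)$ is an average over finitely many sign sequences, and for each of them $Y_k$ is a $C^r$ function of $x$. By the chain rule and Hölder's inequality, it suffices to show that $\|\partial^\nu Y_k\|_p=O(1)$ for all even $p$ and all $|\nu|\le r$. We use induction on $|\nu|$.

Differentiating (4) shows that $y_k=\partial^\nu Y_k$ moves by symmetric steps, with
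$$\alpha_k=\partial^\nu[b(Y_k)],\qquad\beta_k=\partial^\nu[\sigma(Y_k)]\,z_k.$$
For $\nu=0$, Lemma 4.4(b) applies because $b$ and $\sigma$ grow at most linearly. For $\nu\ne0$ and $f\in\{b,\sigma\}$,
$$\partial^\nu[f(Y_k)]=\nabla f(Y_k)\,y_k+R_k,$$
where $R_k$ is a fixed polynomial in the derivatives of $f$ at $Y_k$ and the lower-order derivatives of $Y_k$. Now $\nabla f$ is bounded by Lemma 4.5, and $\|R_k\|_p=O(1)$ by induction. So Lemma 4.4(b) applies with $K$ constant and $R=O(1)$. ∎

*Proof of Theorem 4.1.* Fix $n$ with $nh\le T$. Since $u_0=g$ and $u_{j+1}=Qu_j$,
$$\mathbb Eg(Z_n)-u_n(x_0)=\sum_{k<n}\mathbb E\big[u_{n-k-1}(Z_{k+1})-u_{n-k}(Z_k)\big]=\sum_{k<n}\mathbb E\big[(P-Q)u_{n-k-1}(Z_k)\big].$$
By Lemmas 4.6 and 4.7 and the moment bounds, each term is at most $Ch^2$ in absolute value. Hence $\mathbb Eg(x_n)$ and $\mathbb Eg(X_{nh})$ both lie within $CTh$ of the same number $u_n(x_0)$. ∎

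The constant is polynomial in $|x_0|$. An independent random initial point with finite moments is therefore covered as well.

## 5 Understanding the Failure of the Literal Statement

**Proposition 5.1.** *In each of the following cases there are losses that satisfy the hypotheses printed in LMA and violate the conclusion.*

*(a) $\mathcal L=0$ and $\Sigma=1$, but $\nabla\mathcal L_\gamma(0)$ lacks a moment.*

*(b) $\gamma$ takes two values and $\mathcal L$ is quadratic, but no growth bound is imposed on the higher derivatives of $\Sigma^{1/2}$.*

For (a), take $\mathcal L_\gamma(x)=\gamma x$ on $\mathbb R$, with $\mathbb E\gamma=0$, $\mathbb E\gamma^2=1$ and $\mathbb E\gamma^p=\infty$ for some even $p$. Then $\mathbb Ex_1^p=\infty$ for every $l$, while $X_t$ is Gaussian.

Part (b) is proved in Appendix B. There the SDE stays on a curve, SVAG strays from it by about $\sqrt h$, and the noise is altered at that distance from the curve.

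## 6 Conclusion

The first-order accuracy of SVAG follows from two observations. Exchanging the two sampled losses cancels the odd powers of $\sqrt h$, and a chain of coin flips supplies the smooth functions needed for telescoping. Neither the Kolmogorov equation nor the differentiability of stochastic flows is required.

## References

- H. Araki and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.* 81.
- V. Bally and C. Rey (2016). Approximation of Markov semigroups in total variation distance. *Electron. J. Probab.* 21.
- M. Briani, L. Caramellino and G. Terenzi (2018). Convergence rate of Markov chains and hybrid numerical schemes to jump-diffusions with application to the Bates model. arXiv:1809.10545.
- Y. Feng, L. Li and J.-G. Liu (2017). Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. arXiv:1712.06509.
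- M. Hairer, M. Hutzenthaler and A. Jentzen (2015). Loss of regularity for Kolmogorov equations. *Ann. Probab.* 43.
- P. Kloeden and E. Platen (1992). *Numerical Solution of Stochastic Differential Equations.* Springer.
- Q. Li, C. Tai and W. E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *JMLR* 20.
- Z. Li, S. Malladi and S. Arora (2021). On the validity of modeling SGD with stochastic differential equations (SDEs). arXiv:2102.12470.
- S. Malladi, K. Lyu, A. Panigrahi and S. Arora (2022). On the SDEs and scaling rules for adaptive gradient algorithms. arXiv:2205.10287.
- G. Milstein (1986). Weak approximation of solutions of systems of stochastic differential equations. *Theory Probab. Appl.* 30.
- S. Perko (2025). Modified equations for stochastic optimization. arXiv:2511.20322.
- D. Stroock and S. R. S. Varadhan (1979). *Multidimensional Diffusion Processes.* Springer.
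- D. Talay and L. Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8.

## Appendix A. Three Derivatives Suffice: Proof of Theorem 4.2

Now $u_k$ is only in $G^3$, so we smooth it at scale $\delta=h^{1/3}$. The large derivatives that result enter the error only along noise directions, where a variance bound controls them.

**Increments.** For each of the three processes, the increment from $x$ has the form $\Delta=h\alpha+\sqrt h\beta$, with $\beta$ symmetric in law and $\|\alpha\|_p+\|\beta\|_p=O(1)$. For the SDE, take $\sqrt h\beta=\sigma(x)W_h$ and use the Burkholder bound $\|\int_0^hH\,dW\|_p\le C_p\sqrt h\sup_s\|H_s\|_p$, valid for $p\ge2$. Apply it first to get $\|X_s-x\|_p=O(\sqrt h)$ for $s\le h$, and then to $H_s=\sigma(X_s)-\sigma(x)$. Together with Lemma 4.6 for quadratic $f$, this form of $\Delta$ gives
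$$\begin{gathered}\mathbb E\Delta=hb+O(h^2),\qquad\mathbb E\Delta^{\otimes2}=h\Sigma+O(h^2),\\ \mathbb E\Delta^{\otimes3}=O(h^2),\qquad\mathbb E\Delta^{\otimes5}=O(h^3),\qquad\|\Delta\|_p=O(\sqrt h).\end{gathered} \tag{6}$$

**Kernels.** Let $\varphi$ be the standard Gaussian density. A *kernel* is a polynomial times $\varphi$ whose moments of orders 1 and 2 vanish. One example, with integral 1, is $\psi_0=(1+\frac d2-\frac12|y|^2)\varphi$.

The *children* $\psi'$ of a kernel $\psi$ are the functions $\partial^\nu\psi$ with $|\nu|=3$ and $\partial_i(y_j\psi)$. By integration by parts, they are kernels with integral 0.

Put $S_\psi f(x)=\int\psi(y)f(x+\delta y)\,dy$. For $f\in G^3$, Taylor's theorem and integration by parts give
$$S_\psi f=\big(\textstyle\int\psi\big)f+O(h),\qquad\nabla^jS_\psi f=\begin{cases}O(1)&j\le3,\\O(\delta^{3-j})&3\le j\le6.\end{cases} \tag{7}$$
If $\int\psi=0$, the bound $O(\delta^{3-j})$ holds for all $0\le j\le6$.

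In (7) and in the next lemma, every error is a polynomial integrated against $|\psi|$ or against a derivative of bounded order. So these bounds depend on $\psi$ only through a factor
$$[\psi]=1+\sum_{|\nu|\le M}\int(1+|y|)^M|\partial^\nu\psi|\,dy,\qquad M\text{ fixed}.$$

**Lemma A.1.** *For $f\in G^3$, and depending on $f$ only through its $G^3$ bounds,*
$$PS_\psi f-S_\psi Qf=O(h^2)+O(h)\sum_{\psi'}|\sigma\nabla S_{\psi'}f|.$$

*Proof.* We bound $(P-Q)S_\psi f$ and $(QS_\psi-S_\psi Q)f$ separately.

*First term.* Let $F=S_\psi f$. Expand $\mathbb EF(x+\Delta)$ to fifth order, using (6) and (7). The orders up to three give $F+hAF+O(h^2)$. The fifth order and the remainder are $O(h^3\delta^{-3})=O(h^2)$. By Cauchy–Schwarz, the fourth order is at most
$$O(h^{3/2})\sum_{|\nu|=3}\|\Delta\cdot\nabla\partial^\nu F\|_2=O(h^2)\Big(1+\sum_{|\nu|=3}|\sigma\nabla\partial^\nu F|\Big).$$
This expansion holds for both $P$ and $Q$. Since $h\,\partial^\nu F=-S_{\partial^\nu\psi}f$, their difference has the required form.

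*Second term.* If $f$ is a quadratic polynomial, then $S_\psi f=(\int\psi)f$ and $S_{\psi'}f=0$. Also $Qf=f+h\tilde f$, where $\tilde f=Af+\frac h2b^\top\nabla^2f\,b\in G^3$. So the commutator is $O(h^2)$ by (7).

We may therefore fix $x$ and subtract from $f$ its quadratic Taylor polynomial at $x$, whose coefficients are $O(1)$. Then $\nabla f=O(\delta^2)$ and $\nabla^2f=O(\delta)$ within distance $O(\delta)$ of $x$. Here $O(\cdot)$ also allows polynomial factors in $|y|$.

Let $\Phi(x)=x+hb(x)+\sqrt h\sigma(x)z$, and write
$$\sigma(x+\delta y)-\sigma(x)=\delta\sum_jy_j\partial_j\sigma(x)+e(y),\qquad e=O(\delta^2).$$
Since $\sqrt h\le\delta$, Taylor's theorem gives
$$f(\Phi(x+\delta y))-f(\Phi(x)+\delta y)=\sqrt h\,\nabla f(\Phi(x)+\delta y)\cdot\Big(\delta\sum_jy_j\partial_j\sigma(x)+e(y)\Big)z+O(h^2).$$
Integrating the left side against $\psi$ and averaging over $z$ yields $(S_\psi Q-QS_\psi)f(x)$.

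In the term with $e$ we may subtract $\nabla f(x+\delta y)$ from the gradient, because $\mathbb Ez=0$. That term is then $O(\sqrt h\cdot\delta\sqrt h\cdot\delta^2)=O(h^2)$.

After integration by parts in $y$, the other term equals
$$-\sqrt h\sum_{i,j}\mathbb E\big[H_{ij}(\Phi(x))\,(\partial_j\sigma(x)z)_i\big],\qquad H_{ij}=S_{\partial_i(y_j\psi)}f.$$
The first three derivatives of $H_{ij}$ are $O(1)$. By Taylor's theorem and the symmetry of $z$, $\mathbb E[H_{ij}(\Phi(x))z]=\sqrt h\,\sigma\nabla H_{ij}(x)+O(h^{3/2})$. ∎

Fix $n$ with $nh\le T$. For a kernel $\psi$ with integral 0, define
$$w_k^\psi=h^{-1}S_\psi u_{n-k},\qquad I(\psi)=h\sum_{k<n}\mathbb E|\sigma\nabla w^\psi_{k+1}|^2(Z_k).$$

**Lemma A.2.** *For every child $\psi$ of $\psi_0$, $I(\psi)$ is bounded uniformly in $n$ and $l$.*

*Proof.* Let $\psi$ be any kernel with integral 0, and write $w_k=w_k^\psi$. By (7) and Lemma 4.7, $\nabla^jw_k=O([\psi]\delta^{-j})$.

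For $w=w_{k+1}$, split $w(x+\Delta)-w(x)$ into its linear term $T_1$, its quadratic term $T_2$ and a remainder $T_3$. By (6),
$$\operatorname{Var}T_1=h|\sigma\nabla w|^2+O(h[\psi]^2),$$
and both $\operatorname{Cov}(T_1,T_2)$ and $\mathbb ET_3^2$ are $O(h[\psi]^2)$. Also
$$\operatorname{Var}T_1+2\operatorname{Cov}(T_1,T_2)\le\operatorname{Var}(T_1+T_2)\le2\operatorname{Var}w(x+\Delta)+2\mathbb ET_3^2.$$
Hence
$$h|\sigma\nabla w|^2\le2\big(P(w^2)-(Pw)^2\big)+O(h[\psi]^2).$$
Evaluate at $Z_k$, take expectations and sum. Since $\mathbb EP(w_{k+1}^2)(Z_k)=\mathbb Ew_{k+1}^2(Z_{k+1})$, a shift of the index gives
$$I(\psi)\le C[\psi]^2+2\sum_{k<n}\mathbb E\big[w_k^2-(Pw_{k+1})^2\big](Z_k).$$
Now $w_k+Pw_{k+1}=O([\psi])$, and Lemma A.1 gives
$$w_k-Pw_{k+1}=O(h[\psi])\Big(1+\sum_{\psi'}|\sigma\nabla w^{\psi'}_{k+1}|\Big).$$
By Cauchy–Schwarz,
$$I(\psi)\le C[\psi]^2\Big(1+\max_{\psi'}I(\psi')\Big)^{1/2}. \tag{8}$$

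Let $J_m$ be the maximum of $1+I(\psi)$ over the $m$-th generation of descendants of $\psi_0$. Such a kernel is $\varphi$ times a polynomial of degree at most $3m+2$, with coefficients at most $(Cm)^{Cm}$. So $\log[\psi]\le Cm^2$, and (8) gives
$$\log J_m\le Cm^2+\tfrac12\log J_{m+1}.$$
The crude bound $I(\psi)\le C[\psi]^2\delta^{-2}$ shows that $2^{-m}\log J_m\to0$ for fixed $h$. Iterating, $\log J_1\le C\sum_mm^22^{1-m}$, which does not depend on $h$. ∎

*Proof of Theorem 4.2.* Put $v_k=S_{\psi_0}u_{n-k}$. By Lemma A.1, Cauchy–Schwarz and Lemma A.2,
$$|\mathbb Ev_n(Z_n)-v_0(x_0)|\le\sum_{k<n}\mathbb E|Pv_{k+1}-v_k|(Z_k)\le ChJ_1^{1/2}\le C'h.$$
By (7), $v_n=g+O(h)$ and $v_0=u_n+O(h)$. So $\mathbb Eg(Z_n)=u_n(x_0)+O(h)$ for both choices of $Z$. ∎

## Appendix B. Proof of Proposition 5.1(b)

**The losses.** Write $x=(a,c)\in\mathbb R^2$, and $\rho=a-\log c$ for $c>0$. Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. Let $\theta$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For a decreasing sequence $h_m=1/l_m$, chosen below, set
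$$F_m=h_m^{5/4}\chi(c-m)\,\theta(\rho/\sqrt{h_m}),\qquad F=\sum_{m\ge1}F_m,\qquad\mathcal L_\gamma=-\frac{c^2}4+\gamma\Big(a+\frac{c^2}2+F\Big),$$
where $\gamma$ is a fair sign. Take $\eta=T=1$, $x_0=(0,1)$ and $g=a^2$. The constants $C$ below do not depend on the sequence $(h_m)$.

The $F_m$ have disjoint supports and satisfy
$$|\nabla F_m|\le Ch_m^{3/4},\qquad|\nabla^2F_m|\le Ch_m^{1/4},\qquad\partial_aF_m\ge0.$$
So $v=(1,c)+\nabla F$ is smooth and Lipschitz, with $|v|\ge1$. Hence $\Sigma^{1/2}=vv^\top/|v|$ is $C^\infty$, and the printed hypotheses hold.

**The two processes.** The SDE reads $dX=b\,dt+v\,dB$, where $b=(0,c/2)$ and $B=\int v^\top dW/|v|$ is a scalar Brownian motion. Since $\nabla F=0$ on $\{\rho=0\}$, its solution is $X_t=(B_t,e^{B_t})$. Thus $\mathbb Eg(X_1)=1$.

SVAG reads $x_{k+1}=x_k+hb(x_k)+\xi_kv(x_k)$, with $\xi_k$ i.i.d. uniform on $\{\pm h,\pm\sqrt{2h-h^2}\}$. Since $\mathbb E\xi_k^2=h$, for every $m$ we have
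$$\mathbb Eg(x_l)-1=h\sum_{k<l}\mathbb E\big[(1+\partial_aF(x_k))^2-1\big]\ge2h\sum_{k<l}\mathbb E\,\partial_aF_m(x_k). \tag{9}$$

**The unperturbed chain.** Let $\bar x_k=(\bar a_k,\bar c_k)$ follow the same recursion, with the same $\xi_k$ but with $F=0$. Then
$$\rho(\bar x_k)=\sum_{j<k}\big(\xi_j-\log(1+\tfrac h2+\xi_j)\big)=\tfrac12\sum_{j<k}(\xi_j^2-h)+O(h)\quad\text{in }L^4,$$
because the neglected terms are independent, of size $O(h^{3/2})$ and of mean $O(h^2)$. The variable $\xi_j^2-h=\pm(h-h^2)$ is centered and uncorrelated with $\xi_j$. In particular, $\mathbb E\rho(\bar x_k)^4\le Ch^2$.

By the central limit theorem, $(\log\bar c_k,\rho(\bar x_k)/\sqrt h)$ tends in law to $N(0,\operatorname{diag}(t,t/4))$ as $h\to0$ and $kh\to t$. So for each $m$,
$$\pi_m(h)=h\sum_{k<l}\mathbb E\big[\chi(\bar c_k-m)\,\theta'(\rho(\bar x_k)/\sqrt h)\big]$$
has a positive limit as $h\to0$. Starting from $h_0=1/2$, choose $h_m\le h_{m-1}^4$ so small that $\pi_m(h_m)\ge m\,h_m^{1/4}$.

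**The lower bound.** Let $h=h_m$. The terms $F_j$ with $j\ge m$ have gradient at most $Ch^{3/4}$. Those with $j<m$ have bounded gradient and vanish unless $\rho\ge h^{1/8}$. At $\bar x_k$ this event has probability at most $Ch^{3/2}$. Hence $\|\nabla F(\bar x_k)\|_2\le Ch^{3/4}$.

The difference $x_k-\bar x_k$ moves by symmetric steps, with
$$\alpha_k=b(x_k)-b(\bar x_k),\qquad\beta_k=h^{-1/2}\xi_k\big(v(x_k)-v(\bar x_k)+\nabla F(\bar x_k)\big).$$
Lemma 4.4(b), which uses no smoothness, gives $\|x_k-\bar x_k\|_2\le Ch^{3/4}$. Since $\partial_aF_m$ is $Ch^{1/4}$-Lipschitz, (9) yields
$$\mathbb Eg(x_l)-\mathbb Eg(X_1)\ge2h^{3/4}\pi_m(h)-Ch\ge\frac{2m-C}{l}\qquad\text{for }l=l_m.$$
So the error is not $O(1/l)$. ∎
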